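\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Communication with Nearly Optimal Computation\\
for Non-Smooth Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local steps allow $n$ heterogeneous clients to minimize a non-smooth convex objective to accuracy $\epsilon$ in $\cO(1/\epsilon)$ communication rounds. The known methods that do so contact clients $\cO(n/\epsilon)$ times and make $\cO(n/\epsilon^2)$ subgradient calls in total. We introduce FedTier, which uses $\cO(1/\epsilon)$ rounds with only $\cO(\sqrt n/\epsilon)$ contacts and $\cO(\log^2 n/\epsilon^2)$ stochastic subgradient calls, summed over all clients. For $n\le 1/\epsilon^2$, the first two bounds are optimal. Some growth with $n$ in the third is unavoidable: every randomized method with $\cO(1/\epsilon)$ rounds needs $\Omega(\log\log n/\epsilon^2)$ calls, even when the subgradients are exact.
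\end{abstract}

\section{Introduction}

In federated learning (FL), a server coordinates $n$ clients to solve
\begin{equation}\label{eq:problem}
  \min_{x\in\R^d}\; f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only client $i$ can query $f_i$. Messages are expensive, so clients usually take several local steps between two exchanges with the server. For convex Lipschitz losses this provably helps, however different the losses are. FedMLS \citep[Corollary~3.2]{palenzuela} reaches accuracy $\epsilon$ in $\cO(\sqrt n/\epsilon)$ rounds, with $\cO(n/\epsilon^2)$ subgradient calls per client. Decentralized methods achieve $\cO(1/\epsilon)$ rounds with $\cO(1/\epsilon^2)$ calls per client \citep{lan2020,scaman,kovalev}, and this number of rounds is optimal \citep{arjevani}.

These methods pay for the saving in computation. The stochastic subgradient method (SGD), with one random client per round, needs $\cO(1/\epsilon^2)$ calls from all clients \emph{together}. The round-optimal methods ask that much of \emph{each} client, and they need every client in every round. This leads to our question:
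\begin{center}
\emph{How much computation and participation does the optimal number of rounds require?}
\end{center}
Suppose client $i$ makes $t_{k,i}$ oracle calls in round $k$. Besides the number of rounds, we track
\[
 \text{contacts}=\#\{(k,i):t_{k,i}>0\},\qquad
 \text{depth}=\sum_k\max_i t_{k,i},\qquad
 \text{work}=\sum_{k,i}t_{k,i}.
\]
Contacts measure the volume of communication, since each contact in our algorithm moves $\cO(1)$ vectors. Depth is the parallel computation time, and work is the total computation.

We determine the first three costs up to constants, and the work up to logarithmic factors in $n$. For $2\le n\le1/\epsilon^2$, our algorithm FedTier uses $\cO(1/\epsilon)$ rounds, $\cO(\sqrt n/\epsilon)$ contacts, depth $\cO(1/\epsilon^2)$ and work $\cO(\log^2n/\epsilon^2)$, under the assumptions of FedMLS. Compared with the best round-optimal methods, it divides the contacts by $\sqrt n$ and the work by $n/\log^2n$, at the same order of rounds and depth. We also prove that $\cO(1/\epsilon)$ rounds force work $\Omega(\log\log n/\epsilon^2)$. Hence no algorithm has both the optimal number of rounds and the work of SGD.

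Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:algorithm} derives FedTier and proves its guarantees, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} describes what remains open.

\section{Related Works}\label{sec:related}

We concentrate on non-smooth convex problems and on guarantees that do not depend on the dimension.

\medskip\noindent\textbf{Local steps with full participation.}
FedMLS is derived from the projection-efficient method of \citet{thekumparampil}. Communication sliding \citep{lan2020}, the multi-step primal-dual method \citep{scaman} and the method of \citet{kovalev} have the same rates in $\epsilon$ on general networks. The matching lower bounds on computation in the last two papers concern depth. \citet{gorbunov} record a conjecture that the known numbers of calls per node are optimal among round-optimal methods. For randomized methods with a server, our results show that a client can make far fewer calls than the depth. AdaFed \citep{wang} has error $\tilde\cO(1/\sqrt K+\sigma/\sqrt{nKT})$ after $K$ rounds of $T$ local steps at noise level $\sigma$. Its noise term improves with $n$, but this guarantee requires about $1/\epsilon^2$ rounds.

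\medskip\noindent\textbf{Client sampling.}
\citet{lanzhou} combine sliding with random activation of nodes. Their communication bound grows at least linearly in $n$. \citet{woodworth} assume exact proximal oracles and apply Katyusha \citep{allenzhu} to the Moreau envelopes of the losses. They obtain $\cO(n\log(1/\epsilon)+\sqrt n/\epsilon)$ proximal calls, and a lower bound of $\Omega(\sqrt n/\epsilon)$ for $n\lesssim1/\epsilon^2$. We use the same smoothing. Our server update is a variant of mini-batch Katyusha, with snapshots averaged over epochs as in that method and in Varag \citep{varag}.

\medskip\noindent\textbf{Multilevel estimators.}
Our gradient estimator uses multilevel Monte Carlo \citep{giles,blanchet}. The idea of applying this technique to Moreau envelopes is due to \citet{asi}, and \citet{hu} use it for bilevel problems with many inner tasks. \citet{asi} study a single objective. Applying their estimator client by client would give $\cO(1/\epsilon)$ rounds and expected work $\cO(\log^2(1/\epsilon)/\epsilon^2)$, but would draw at least of order $1/\epsilon^2$ client samples. We combine the multilevel idea with variance reduction across clients. This makes the contacts optimal and leaves only $\cO(\log n)$ levels.

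Table~\ref{tab:comparison} compares the bounds. We know of no earlier method that is optimal in rounds, contacts and depth at once, and of no earlier lower bound that separates optimal rounds from optimal work for \eqref{eq:problem}.

\begin{table}[ht]
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{lcccc}
\toprule
Algorithm & Rounds & Contacts & Depth & Work\\
\midrule
SGD, one client per round & $1/\epsilon^{2}$ & $1/\epsilon^{2}$ & $1/\epsilon^{2}$ & $1/\epsilon^{2}$\\
FedMLS, as stated by \citet{palenzuela} & $\sqrt n/\epsilon$ & $n^{3/2}/\epsilon$ & $n/\epsilon^{2}$ & $n^2/\epsilon^{2}$\\
\citet{lan2020,scaman,kovalev} & $1/\epsilon$ & $n/\epsilon$ & $1/\epsilon^{2}$ & $n/\epsilon^{2}$\\
FedTier with $b\asymp\sqrt n$ (Corollary~\ref{cor:main}) & $1/\epsilon$ & $\sqrt n/\epsilon$ & $1/\epsilon^{2}$ & $\log^2n/\epsilon^{2}$\\
FedTier with $b=1$ (Corollary~\ref{cor:main}) & $\sqrt n/\epsilon$ & $\sqrt n/\epsilon$ & $1/\epsilon^{2}$ & $1/\epsilon^{2}$\\
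\midrule
Lower bound (Theorem~\ref{thm:lower}) & $1/\epsilon$ & $\sqrt n/\epsilon$ & $1/\epsilon^{2}$ & $\log\log n/\epsilon^{2}$ $(\dagger)$\\
\bottomrule
\end{tabular}}
\caption{Orders of the four costs for $4\le n\le1/\epsilon^2$, with unit Lipschitz constant, unit initial distance and $\sigma=\cO(1)$. The parameter $b$ sets the number of clients per round. The bound $(\dagger)$ applies to methods with $\cO(1/\epsilon)$ rounds.}
\label{tab:comparison}
\end{table}

\section{The FedTier Algorithm}\label{sec:algorithm}

FedTier runs an accelerated method on the average of the clients' Moreau envelopes. In each round, many clients take a few local steps, and a few clients take many steps to correct the resulting bias. We first analyze a single client.

Throughout, each $f_i:\R^d\to\R$ is convex and $G$-Lipschitz, and $f$ has a minimizer $x^\star$ with $\norm{x_0-x^\star}\le D$. An oracle call $\widetilde\nabla f_i(u)$ uses fresh randomness, has its mean in $\partial f_i(u)$, and has variance at most $\sigma^2$. We put $M^2=G^2+\sigma^2$. Logarithms are to base~$2$.

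\subsection{Local Steps as an Inexact Oracle}

For $\lambda>0$, define
\[
 F_i(y)=\min_u\Big\{f_i(u)+\frac1{2\lambda}\norm{u-y}^2\Big\},\qquad F=\frac1n\sum_{i=1}^nF_i .
\]
We use the standard properties of the Moreau envelope \citep[see, e.g.,][]{beck}: $F_i$ is convex, $\nabla F_i$ is $\lambda^{-1}$-Lipschitz, $\norm{\nabla F_i}\le G$, and
\begin{equation}\label{eq:moreau}
 F_i\le f_i\le F_i+\lambda G^2/2 .
\end{equation}
To estimate $\nabla F_i(y)$, client $i$ starts from $g_0=0$ and iterates, for $t=1,2,\dots$,
\begin{equation}\label{eq:local}
 \left|~~
 \begin{aligned}
  &u_t=y-\lambda g_{t-1},\qquad \xi_t=\widetilde\nabla f_i(u_t),\\
  &g_t=\big(1-\tfrac2{t+1}\big)g_{t-1}+\tfrac2{t+1}\,\xi_t .
 \end{aligned}\right.
\end{equation}
We write $g^i_t(y)$ for the output after $t$ steps. This is the subgradient method of \citet{lacoste}, applied to the proximal problem. The next lemma shows that it is an inexact oracle in the spirit of \citet{devolder}, and that its linearization error controls its distance to the gradient at \emph{any} point.

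\begin{lemma}\label{lem:local}
Fix $i$, $y$ and $t\ge1$, and let $h=\E\,g^i_t(y)$. For every $x\in\R^d$,
\begin{equation}\label{eq:inexact}
 e(x):=F_i(x)-F_i(y)-\ip{h}{x-y}+\frac{8\lambda M^2}{t}\;\ge\;\frac\lambda2\,\E\norm{g^i_t(y)-\nabla F_i(x)}^2 .
\end{equation}
In particular, $\E\norm{g^i_t(y)-\nabla F_i(y)}^2\le16M^2/t$.
\end{lemma}

\begin{proof}
Let $W_t=t(t+1)/2$, so that $g_t=W_t^{-1}\sum_{s\le t}s\,\xi_s$. Define $\Phi_0=0$ and
\[
 \ell_s(x)=f_i(u_s)+\ip{\xi_s}{x-u_s},\qquad
 \Phi_t(x)=\sum_{s=1}^ts\Big(\ell_s(x)+\frac1{2\lambda}\norm{x-y}^2\Big).
\]
The quadratic $\Phi_s$ has Hessian $(W_s/\lambda)I$ and is minimized at $u_{s+1}$. Hence $\nabla\Phi_s(u_s)=s(\xi_s-g_{s-1})$, and
\[
 \min\Phi_s=\Phi_s(u_s)-\frac{\lambda s^2}{2W_s}\norm{\xi_s-g_{s-1}}^2
 \ge\min\Phi_{s-1}+sF_i(y)-\lambda\norm{\xi_s-g_{s-1}}^2 .
\]
Both $\xi_s$ and $g_{s-1}$ have second moment at most $M^2$, so the last squared norm has mean at most $4M^2$. The affine function $\ell=W_t^{-1}\sum_{s\le t}s\,\ell_s$ has slope $g_t$. Summing over $s$ therefore gives
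\[
 \E\,\ell(y)-\frac\lambda2\E\norm{g_t}^2=\frac{\E\min\Phi_t}{W_t}\ge F_i(y)-\frac{8\lambda M^2}t .
\]
Since the oracle is unbiased, $\E\,\ell$ is an affine minorant of $f_i$, with slope $h$. Taking Moreau envelopes gives $F_i(x)\ge\E\,\ell(x)-\frac\lambda2\norm h^2$. Together with the last display, this yields
\[
 e(x)\ge\frac\lambda2\big(\E\norm{g_t}^2-\norm h^2\big)=\frac\lambda2\E\norm{g_t-h}^2\qquad\text{for all }x .
\]
The gradient $\nabla e=\nabla F_i-h$ is $\lambda^{-1}$-Lipschitz, so
\[
 e(x)\ge e\big(x-\lambda\nabla e(x)\big)+\frac\lambda2\norm{\nabla e(x)}^2
 \ge\frac\lambda2\Big(\E\norm{g_t-h}^2+\norm{h-\nabla F_i(x)}^2\Big).
\]
This is \eqref{eq:inexact}. The last claim is the case $x=y$.
\end{proof}

\subsection{Federated Learning with Tiers of Local Steps}

Fix a cohort size $b=2^J\le n$ and a positive multiple $T$ of $b$. For $j=0,\dots,J$, tier $j$ consists of $m_j$ clients that take $t_j$ local steps, where
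\[
 t_j=\frac{2^jT}b,\qquad m_j=\frac{\omega_jb}{2^j},\qquad \omega_j=\min\{2^{\lfloor j/2\rfloor},\,J+1\}.
\]
Then $m_j\le m_0=b$, $t_J=T$ and $m_jt_j=\omega_jT$. Summing geometric series and using $\omega_j\le J+1$, we get
\begin{equation}\label{eq:tiers}
 \sum_{j=0}^Jm_j\le3b,\qquad \sum_{j=0}^Jt_j\le2T,\qquad
 \sum_{j=0}^Jm_jt_j\le(J+1)^2T,\qquad \sum_{j=1}^J\frac1{\omega_j}\le4 .
\end{equation}
The weights $\omega_j$ are chosen so that a logarithm appears only in the third sum, which counts the work.

Client $i$ stores a control variate $c^i$, and the server stores their average $\bar c$. Given a point $y$, the server draws independent, uniformly random sets $S_j$ of $m_j$ clients. For each $j$, each client in $S_j$ makes a fresh run of \eqref{eq:local} of length $t_j$. The server then forms
\begin{equation}\label{eq:estimator}
 v(y)=\bar c+\frac1b\sum_{i\in S_0}\big(g^i_{t_0}(y)-c^i\big)
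 +\sum_{j=1}^J\frac1{m_j}\sum_{i\in S_j}\big(g^i_{t_j}(y)-g^i_{t_{j-1}}(y)\big).
\end{equation}
The means telescope, so $v(y)$ has the same mean as if all $n$ clients had taken $T$ steps.

The iterations are grouped into epochs of length $\tau$. Between epochs, the control variates are recomputed at a snapshot point $w$. In the first epoch they are zero, so no initial pass over the clients is needed. Algorithm~\ref{alg:main} gives the complete method.

\begin{algorithm}[ht]
\caption{Federated Learning with Tiers of Local Steps (FedTier)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\gamma>0$, $b=2^J\le n$, an integer $\tau\ge b$, a multiple $K$ of $\tau$, a multiple $T$ of $b$
\STATE \textbf{Parameters:} $\alpha=\frac b{2\tau}$, \ $\lambda=\frac{32\gamma}\alpha$, \ $a_k=\gamma k$, \ $A_k=\frac{\gamma k(k+1)}2$
\STATE Set $z_0=w=x_0$ and $c^1=\dots=c^n=\bar c=0$
\FOR{$k_0=0,\tau,2\tau,\dots,K-\tau$}
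 \IF{$k_0>0$}
  \STATE \emph{Refresh:} the clients, $b$ per round, compute $c^i=g^i_{t_0}(w)$; the server sets $\bar c=\frac1n\sum_ic^i$
 \ENDIF
 \STATE $\rho=(1-\alpha)A_{k_0}/\tau$
 \FOR{$k=k_0+1$ \textbf{to} $k_0+\tau$}
  \STATE $P_k=\alpha A_{k-1}+\rho+a_k$ \ and \ $y_k=(\alpha A_{k-1}x_{k-1}+\rho w+a_kz_{k-1})/P_k$
  \STATE \emph{Local training:} obtain $v_k=v(y_k)$ from \eqref{eq:estimator} in one round
  \STATE $z_k=z_{k-1}-a_kv_k$ \ and \ $x_k=y_k-(a_k^2/P_k)\,v_k$
 \ENDFOR
 \STATE $w=\frac1{(1-\alpha)A_{k_0+\tau}}\sum_{k=k_0+1}^{k_0+\tau}(P_k-\alpha A_k)\,x_k$
\ENDFOR
\STATE \textbf{return} $\hat x=\alpha x_K+(1-\alpha)w$
\end{algorithmic}
\end{algorithm}

Note that $\alpha\le1/2$. The new snapshot is a convex combination of the iterates of its epoch, because
\begin{equation}\label{eq:weights}
 P_k-\alpha A_k=\rho+(1-\alpha)a_k>0,\qquad
 \sum_{k=k_0+1}^{k_0+\tau}(P_k-\alpha A_k)=(1-\alpha)A_{k_0+\tau}.
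\end{equation}

Let $\E_k$ denote expectation conditional on everything that precedes the sampling in iteration $k$. Put $h^i_k=\E_k\,g^i_T(y_k)$, and let $e^i_k$ be the function in \eqref{eq:inexact} for client $i$, with $y=y_k$ and $t=T$. Write $h_k$ and $e_k$ for their averages over $i$, and put $\delta=8\lambda M^2/T$. Lemma~\ref{lem:local} and Jensen's inequality give
\begin{equation}\label{eq:average}
 e_k(x)=F(x)-F(y_k)-\ip{h_k}{x-y_k}+\delta\ge0,\qquad
 \norm{h_k-\nabla F(y_k)}^2\le\frac{16M^2}T .
\end{equation}
In statements about iteration $k$, the symbols $w$, $\rho$ and $c^i$ denote the values in use during that iteration.

\begin{lemma}\label{lem:variance}
We have $\E_kv_k=h_k$ and
\[
 \E\norm{v_k-h_k}^2\le\frac{664M^2}T+
 \begin{cases}2G^2/b,&k\le\tau,\\[2pt] 4\,\E\,e_k(w)/(\lambda b),&k>\tau.\end{cases}
\]
\end{lemma}

\begin{proof}
The first claim follows by telescoping. For the second, let $X_1,\dots,X_n$ be independent random vectors, and let $S$ be an independent, uniformly random set of $m$ indices. Condition on $S$, and recall that sampling without replacement has no more variance than sampling with replacement. This gives
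\[
 \operatorname{Var}\Big(\frac1m\sum_{i\in S}X_i\Big)\le\frac1{mn}\sum_{i=1}^n\big(\operatorname{Var}X_i+\norm{\E X_i}^2\big)=\frac1{mn}\sum_{i=1}^n\E\norm{X_i}^2 .
\]
We apply this to each tier under $\E_k$. The tiers are conditionally independent, so their variances add.

For $j\ge1$, Lemma~\ref{lem:local} gives
\[
 \E\norm{g^i_{t_j}(y_k)-g^i_{t_{j-1}}(y_k)}^2\le(4+4\sqrt2)^2M^2/t_j\le94M^2/t_j .
\]
By \eqref{eq:tiers}, these tiers contribute at most $376M^2/T$ in total.

Consider tier $0$. If $k\le\tau$, then $c^i=0$ and $\E\norm{g^i_{t_0}(y_k)}^2\le2G^2+32M^2/t_0$. If $k>\tau$, write $g^i_{t_0}(y_k)-c^i$ as
\[
 \big(g^i_{t_0}(y_k)-\nabla F_i(y_k)\big)+\big(\nabla F_i(y_k)-h^i_k\big)+\big(\nabla F_i(w)-c^i\big)+\big(h^i_k-\nabla F_i(w)\big).
\]
By Lemma~\ref{lem:local}, each of the first three terms has $L^2$ norm at most $4M/\sqrt{t_0}$. By \eqref{eq:inexact} and Jensen's inequality, the squared norm of the fourth is at most $2e^i_k(w)/\lambda$. Thus
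\[
 \E\norm{g^i_{t_0}(y_k)-c^i}^2\le288M^2/t_0+4\,\E\,e^i_k(w)/\lambda .
\]
In both cases, average over $i$, divide by $b$, and use $bt_0=T$.
\end{proof}

\begin{theorem}\label{thm:main}
For every admissible input, the output of FedTier satisfies
\begin{equation}\label{eq:general}
 \E f(\hat x)-f(x^\star)\le\frac{D^2}{\gamma K^2}+\gamma B,\qquad
 B:=\frac{34\,\tau G^2}b+\frac{1448\,KM^2}T .
\end{equation}
In particular, the choice $\gamma=D/(K\sqrt B)$ gives
\begin{equation}\label{eq:rate}
 \E f(\hat x)-f(x^\star)\le\frac{12\,GD}K\sqrt{\frac\tau b}+\frac{77\,MD}{\sqrt{KT}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $\Delta(x)=F(x)-F(x^\star)$ and $R_k=\frac12\norm{z_k-x^\star}^2$. The argument does not use the sign of $\Delta$.

\emph{One iteration.} Combine $e_k(x_{k-1})$, $e_k(w)$ and $e_k(x^\star)$ with the weights $\alpha A_{k-1}$, $\rho$ and $a_k$, which sum to $P_k$. By \eqref{eq:average} and the definition of $y_k$,
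\[
 P_k\Delta(y_k)\le\alpha A_{k-1}\Delta(x_{k-1})+\rho\Delta(w)+a_k\ip{h_k}{z_{k-1}-x^\star}+P_k\delta-\rho\,e_k(w).
\]
By \eqref{eq:weights}, $a_k^2/P_k\le a_k^2/(\alpha A_k)\le2\gamma/\alpha=\lambda/16$. Smoothness of $F$ and the update of $z_k$ therefore give
\begin{align*}
 P_k\,\E_k\Delta(x_k)&\le P_k\Delta(y_k)-a_k^2\ip{\nabla F(y_k)}{h_k}+\tfrac1{32}a_k^2\,\E_k\norm{v_k}^2,\\
 \E_kR_k&=R_{k-1}-a_k\ip{h_k}{z_{k-1}-x^\star}+\tfrac12a_k^2\,\E_k\norm{v_k}^2 .
\end{align*}
Add these three relations. The coefficient of $a_k^2$ in the sum is at most
\begin{align*}
 \tfrac34\E_k\norm{v_k}^2-\ip{\nabla F(y_k)}{h_k}
 &\le\E_k\norm{v_k-h_k}^2+\ip{h_k-\nabla F(y_k)}{h_k}-\tfrac14\norm{h_k}^2\\
 &\le\E_k\norm{v_k-h_k}^2+16M^2/T,
\end{align*}
by Young's inequality and \eqref{eq:average}. Now take full expectations and apply Lemma~\ref{lem:variance}. If $k>\tau$, then $k\le2k_0$, and so
\[
 a_k^2\le8\gamma A_{k_0}\le16\gamma\tau\rho=\lambda b\rho/4 .
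\]
The term $4a_k^2\,\E\,e_k(w)/(\lambda b)$ is then absorbed by $-\rho\,\E\,e_k(w)$. Hence, for every $k$,
\begin{equation}\label{eq:step}
 \E\big[P_k\Delta(x_k)+R_k\big]\le\E\big[\alpha A_{k-1}\Delta(x_{k-1})+\rho\Delta(w)+R_{k-1}\big]+E_k,
\end{equation}
where
\[
 E_k=P_k\delta+a_k^2\Big(\frac{680M^2}T+\frac{2G^2}b\,\mathbf 1_{\{k\le\tau\}}\Big).
\]

\emph{One epoch.} For a multiple $k_0$ of $\tau$, let $w_{k_0}$ be the snapshot formed after $k_0$ iterations, with $w_0=x_0$. Define
\[
 \Psi_{k_0}=A_{k_0}\big(\alpha\Delta(x_{k_0})+(1-\alpha)\Delta(w_{k_0})\big)+R_{k_0}.
\]
Sum \eqref{eq:step} over an epoch, splitting $P_k=\alpha A_k+(P_k-\alpha A_k)$ on the left. The terms $\alpha A_k\Delta(x_k)+R_k$ telescope. By \eqref{eq:weights} and convexity, the other terms on the left sum to at least $(1-\alpha)A_{k_0+\tau}\Delta(w_{k_0+\tau})$. On the right, $\tau\rho=(1-\alpha)A_{k_0}$. Thus
\[
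 \E\Psi_{k_0+\tau}\le\E\Psi_{k_0}+\sum_{k=k_0+1}^{k_0+\tau}E_k .
\]

\emph{All epochs.} We have $\Psi_0\le D^2/2$ and, by convexity, $\Psi_K\ge A_K\Delta(\hat x)$. By \eqref{eq:weights} and $1/\tau\le2\alpha$,
\[
 \sum_{k\le K}P_k\le\alpha KA_K+\frac K\tau A_K\le3\alpha KA_K .
\]
Also $\alpha\delta=256\gamma M^2/T$, and $\sum_{k\le m}a_k^2\le\gamma mA_K$ for every $m\le K$. Therefore
\[
 \E\Delta(\hat x)\le\frac{D^2}{\gamma K^2}+(768+680)\frac{\gamma KM^2}T+\frac{2\gamma\tau G^2}b .
\]
By \eqref{eq:moreau}, passing from $F$ to $f$ adds at most $\lambda G^2/2=32\gamma\tau G^2/b$. This proves \eqref{eq:general}. For the stated $\gamma$, the bound equals $2D\sqrt B/K$, which implies \eqref{eq:rate}.
\end{proof}

To state the complexity, we write
\[
 \Lambda=\frac{GD}\epsilon,\qquad \nu=\min\{\sqrt n,\Lambda\},\qquad N_\star=\frac{(G^2+\sigma^2)D^2}{\epsilon^2}.
\]
The quantity $N_\star$ is the order of the work of SGD.

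\begin{corollary}\label{cor:main}
Let $0<\epsilon\le GD$, and let $b$ be a power of two with $1\le b\le\nu$. With suitable $\tau,K,T,\gamma$, FedTier achieves $\E f(\hat x)-f(x^\star)\le\epsilon$ and involves at most $3b$ clients in each round. On every run,
\[
 \text{rounds}=\cO\Big(\frac{\nu\Lambda}b\Big),\quad
 \text{contacts}=\cO(\nu\Lambda),\quad
 \text{depth}=\cO(N_\star),\quad
 \text{work}=\cO\big(N_\star\log^2(2b)\big),
\]
with absolute constants. For the largest such $b$, there are $\cO(GD/\epsilon)$ rounds, and the expected number of oracle calls of each client is
\[
 \cO\Big(\frac{(G^2+\sigma^2)D^2\log^2(2\nu)}{n\,\epsilon^2}\Big).
\]
\end{corollary}

\begin{proof}
If $n\le\Lambda^2$, take $\tau=\lceil n/b\rceil$, so that $b\le\tau\le2n/b$. Let $K$ be the least multiple of $\tau$ with $K\ge24\Lambda\sqrt{\tau/b}$. Then $bK\le24\Lambda\sqrt{2n}+2n\le36\nu\Lambda$. If $n>\Lambda^2$, take $\tau=K=\lceil576\Lambda^2/b\rceil\ge b$, so that $bK\le577\nu\Lambda$.

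In both cases, let $T$ be the least multiple of $b$ with $KT\ge154^2N_\star$, and choose $\gamma$ as in Theorem~\ref{thm:main}. Each term in \eqref{eq:rate} is then at most $\epsilon/2$. Moreover $KT\le154^2N_\star+bK=\cO(N_\star)$, because $\nu\Lambda\le\Lambda^2\le N_\star$.

Refreshes occur only in the first case. Each takes $\tau$ rounds, in which at most $b$ clients take $T/b$ steps. Together with \eqref{eq:tiers}, this gives at most $2K$ rounds, $4bK$ contacts, depth $3KT$ and work $((J+1)^2+1)KT$. All clients have the same expected number of calls, since the sampling is uniform.
\end{proof}

\begin{remark}
The cohort size trades rounds against work, and leaves the orders of the contacts and the depth unchanged. At $b=1$ the logarithm disappears, so FedTier has the work of SGD with only $\cO(\nu\Lambda)$ contacts. The tuning uses $G$, $\sigma$ and $D$, but \eqref{eq:general} holds for every $\gamma$. We have not optimized the constants.
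\end{remark}

\section{Lower Bounds}\label{sec:lower}

We consider arbitrary randomized algorithms, with no restriction on the query points or on the size of messages. The oracle is exact and returns $f_i(x)$ and the subgradient of least norm. Each decision of a client, whether to query a point or to stop for the round, is a measurable function of
\begin{itemize}
 \item a shared random seed,
 \item the queries and answers of all clients in earlier rounds, and
 \item its own queries and answers in the current round.
\end{itemize}
The output $\hat x$ may depend on the seed and the whole transcript. We call an algorithm \emph{$\epsilon$-accurate} if $\E f(\hat x)-f(x^\star)\le\epsilon$ whenever the $f_i$ are convex and $G$-Lipschitz and $\norm{x_0-x^\star}\le D$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $n\ge2$, $\Lambda=GD/\epsilon\ge128$ and positive integers $K,N$, and let $d$ be sufficiently large. Suppose an $\epsilon$-accurate algorithm on $\R^d$ never exceeds $K$ rounds and work $N$. Then:
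\begin{enumerate}
 \item[(i)] $K\ge c\Lambda$, some run has depth at least $c\Lambda^2$, and some run has at least $c\nu\Lambda$ contacts;
 \item[(ii)] $\displaystyle N\ge c\Lambda^2\log\Big(2+\frac{\log\nu}{\log(2+K/\Lambda)}\Big)$.
\end{enumerate}
\end{theorem}

Part (i) transfers bounds of \citet{arjevani}, \citet{nemirovski} and \citet{woodworth} to the present model. It shows that FedTier with the largest cohort is optimal in rounds and contacts, and also in depth when $\sigma=\cO(G)$. Its work is within a factor $\cO(\log^2(2\nu))$ of optimal for every $\sigma$, since $\Omega(N_\star)$ stochastic subgradient calls are needed even on a single machine \citep{ny}.

Part (ii) is the new statement. For large $\nu$, it shows that $\cO(\Lambda)$ rounds force work $\Omega(\Lambda^2\log\log\nu)$. It also shows that work at most $C\Lambda^2$ forces $\Omega(\Lambda\nu^{c'})$ rounds, where $c'>0$ depends only on $C$.

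The proof uses chains that combine Nemirovski's maximum function with the alternation between clients of \citet{arjevani}. As in \citet{woodworth}, the chains lie in random orthogonal subspaces. We superimpose chains at doubly exponentially spaced scales, chosen so that a local run of any given length is useful at essentially one scale. By rescaling, assume $G=D=1$ and $x_0=0$.

\subsection{A Multiscale Hard Instance}

\textbf{One chain.} Fix $\mu,\eta>0$, an integer $r\ge1$, and orthonormal directions $\theta_1,\dots,\theta_L$, where $L=r^2$. For $x\in\R^d$, put $\zeta_0=\mu$ and
\[
 \zeta_l=\begin{cases}\ip{\theta_l}x/\sqrt r,&r\text{ divides }l,\\ \ip{\theta_l}x,&\text{otherwise},\end{cases}\qquad l=1,\dots,L .
\]
The \emph{type} of an index $l$ is the parity of $\lceil l/r\rceil$. The indices thus form $r$ blocks of length $r$, of alternating types. For $\pi\in\{0,1\}$, define the convex function
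\begin{equation}\label{eq:chain}
 \varphi_\pi(x)=\max_{0\le m\le L}\ \sum_{\substack{1\le l\le m\\ l\text{ of type }\pi}}(\zeta_{l-1}-\zeta_l-\eta).
\end{equation}
For $0\le p\le L$, let $p^+=p+1$ if $p<L$ and $p+1$ has type $\pi$, and let $p^+=p$ otherwise. We use four properties.
\begin{enumerate}
 \item[(P1)] \emph{$\varphi_\pi$ is $\sqrt2$-Lipschitz.} Each sum in \eqref{eq:chain} telescopes within blocks. The remaining variables have coefficients $\pm1$. At most $r$ of them carry the factor $1/\sqrt r$, and at most one does not.
 \item[(P2)] \emph{$\varphi_\pi\ge0$, with equality when all $\zeta_l=\mu$.} The point of the span of the $\theta_l$ at which all $\zeta_l=\mu$ has squared norm $\mu^2(L-r+r^2)\le2\mu^2r^2$.
 \item[(P3)] \emph{$\varphi_0+\varphi_1\ge\mu-\zeta_L-\eta L$.} Take $m=L$ in both maxima.
 \item[(P4)] \emph{If $|\ip{\theta_l}x|<\eta/2$ for all $l>p$, then near $x$ the maximum in \eqref{eq:chain} can be restricted to $m\le p^+$.} Indeed, every summand with $l\ge p+2$ is negative near $x$.
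\end{enumerate}

\noindent\textbf{Many scales.} Let $q$ be the largest power of two with $q\le\Lambda/128$, and put $\nu_0=\min\{q,\sqrt{n/2}\}$. Then $q>\Lambda/256$ and $\nu_0\ge\max\{1,\nu/256\}$. Let $s_1,\dots,s_H$ be powers of two in $[1,\nu_0]$, to be chosen later, and set
\[
 r_j=\frac q{s_j},\qquad \mu=\frac1{q\sqrt{2H}},\qquad \eta=\frac\mu{3q^2}.
\]
Scale $j$ consists of $s_j^2$ chains with $r=r_j$, so it has $q^2$ directions. We draw all $Hq^2$ directions as a uniformly random orthonormal family in $\R^d$.

Let $n'>n/2$ be the largest power of two with $n'\le n$. Then $2s_j^2$ divides $n'$. For each $j$, split the first $n'$ clients evenly among the $2s_j^2$ pairs (chain, type) of scale $j$, and let $\varphi^{i,j}$ be the function \eqref{eq:chain} assigned to client $i$. Define
\[
 \psi_i=\frac1{\sqrt{2H}}\sum_{j=1}^H\varphi^{i,j}\quad(i\le n'),\qquad \psi_i=0\quad(i>n'),\qquad
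 f_i(x)=\max\{\psi_i(x)/2,\ \norm x-1\}.
\]
By (P1) and orthogonality, $\psi_i$ and $f_i$ are $1$-Lipschitz. By (P2), all $\psi_i$ vanish at a point $x^\star$ with $\norm{x^\star}^2\le2\mu^2q^2H=1$. Hence $f\ge0=f(x^\star)$, and the instance is admissible. Since $\psi_i(x)\le\norm x+1$, we also have $f_i(x)=\norm x-1$ whenever $\norm x>3$.

\medskip\noindent\textbf{Progress.} A \emph{schedule} is a table $(t_{k,i})$ of query counts with $K$ rounds and work at most $N$. A schedule determines counters as follows. Each chain has a global counter, initially $0$. At the start of a round, each client copies all global counters. After each of its queries, it replaces its copy $p$ by $p^+$ in each chain assigned to it, using its own type. At the end of the round, each global counter becomes the maximum of its copies. The \emph{progress} of the schedule is the sum of the final global counters.

\begin{lemma}\label{lem:progress}
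Under the hypotheses of Theorem~\ref{thm:lower}, some run of the algorithm has a schedule with progress greater than $Hq^2/2$.
\end{lemma}

\begin{proof}
Fix a schedule. Call a direction $\theta_l$ \emph{hidden} at a query if $l>p$, where $p$ is the querying client's copy of the counter of that chain just before the query. For the output, use the final global counter instead.

Define a \emph{simulated run} for this schedule. Client $i$ makes exactly $t_{k,i}$ queries in round $k$. It follows the algorithm's rule, and queries $0$ if the rule has stopped earlier. Each query is answered for the function obtained from $f_i$ by restricting every maximum \eqref{eq:chain} to $m\le p^+$. This function involves only the directions with $l\le p^+$. By induction, each simulated query, and the simulated output, is a function of the seed and of the directions that are not hidden at it.

Let $x$ be one of these points. Conditionally on the seed and on the directions not hidden at $x$, a hidden direction $\theta$ is uniform on the unit sphere of a subspace of dimension at least $d-Hq^2$. Chebyshev's inequality gives
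\[
 \Pr\big(\norm x\le3\text{ and }|\ip\theta x|\ge\eta/2\big)\le\frac{36}{\eta^2(d-Hq^2)} .
\]
The number of triples (schedule, query or output, direction) is finite and independent of $d$. So, for large $d$, with probability at least $1/2$ none of these events occurs for any schedule. Assume that this is the case.

Then every simulated answer is the true answer. For $\norm x\le3$ this follows from (P4). For $\norm x>3$, both $f_i$ and its restricted version equal $\norm\cdot-1$ near $x$. By induction over the queries, the true run coincides with the simulated run for its own schedule.

Suppose now that every run has progress at most $Hq^2/2$. Call a chain \emph{finished} if its final counter equals its length, and let $\beta_j$ be the fraction of finished chains at scale $j$. The progress is at least $q^2\sum_j\beta_j$, so $\sum_j(1-\beta_j)\ge H/2$. If $\norm{\hat x}\le3$, then by (P3) each unfinished chain satisfies
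\[
 \varphi_0(\hat x)+\varphi_1(\hat x)\ge\mu-\eta/2-\eta q^2\ge\mu/2 .
\]
Averaging over the clients gives
\[
 f(\hat x)\ge\frac{n'}n\cdot\frac1{2\sqrt{2H}}\sum_{j=1}^H(1-\beta_j)\frac\mu4>\frac1{64q}.
\]
If $\norm{\hat x}>3$, then $f(\hat x)>2$. So the expected error, over the seed and the directions, exceeds $1/(128q)\ge\epsilon$. Some fixed choice of directions then contradicts $\epsilon$-accuracy.
\end{proof}

\subsection{Counting Progress}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Whenever a global counter increases in round $k$, attribute the increase to one client $i$ whose copy attains the maximum. A client cannot advance its copy into a block of the other type. Hence
\begin{equation}\label{eq:increase}
 \text{an increase at scale $j$ attributed to $(k,i)$ is at most }\min\{t_{k,i},r_j\}.
\end{equation}
Each pair $(k,i)$ receives at most one increase per scale.

(i) Take $H=1$ and $s_1=1$, so that there is a single chain. By \eqref{eq:increase}, the progress is at most $Kq$, and also at most the depth. Lemma~\ref{lem:progress} gives $K>q/2$ and a run of depth greater than $q^2/2$.

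Next take $H=1$, and let $s_1$ be the largest power of two with $s_1\le\nu_0$. Each contact contributes at most $q/s_1$ to the progress. So some run has more than $qs_1/2\ge q\nu_0/4$ contacts.

(ii) Let $\kappa$ be the least power of two with $\kappa\ge4K/q$. Since $K>q/2$, we have $4\le\kappa\le2048K/\Lambda$. Put $s_1=1$ and $s_{j+1}=\kappa s_j^2$, so that $s_j=\kappa^{2^{j-1}-1}$. Let $H\ge1$ be the largest index with $s_H\le\nu_0$. From $s_{H+1}>\nu_0$ we get
\begin{equation}\label{eq:H}
 H\ge\max\Big\{1,\ \log\Big(1+\frac{\log\nu_0}{\log\kappa}\Big)\Big\}.
\end{equation}
Set $r_{H+1}=0$. Call an increase at scale $j$, attributed to $(k,i)$, \emph{short} if $t_{k,i}\le r_{j+1}$, and \emph{long} otherwise.

There are no short increases at scale $H$. At a scale $j<H$, each of the $s_j^2$ counters increases at most once per round, so the short increases sum to at most
\[
 Ks_j^2r_{j+1}=Kq/\kappa\le q^2/4 .
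\]

For the long increases, fix $(k,i)$ with $t=t_{k,i}>0$, and let $j_0$ be the least $j$ with $r_{j+1}<t$. The pair receives long increases only at scales $j\ge j_0$. The $r_j$ decrease by a factor of at least $4$ from one scale to the next. By \eqref{eq:increase}, these increases sum to at most
\[
 t+\sum_{j>j_0}r_j\le t+\tfrac43r_{j_0+1}\le3t .
\]

Every schedule therefore has progress at most $Hq^2/4+3N$, and Lemma~\ref{lem:progress} gives $N>Hq^2/12$.

It remains to simplify \eqref{eq:H}. Let $X=\log\nu/\log(2+K/\Lambda)$. If $X\le16$, the claim follows from $H\ge1$. Otherwise $\log\nu>16$, so $\log\nu_0\ge\log\nu-8\ge\frac12\log\nu$. Since $\log\kappa\le12\log(2+K/\Lambda)$, we obtain $H\ge\log(1+X/24)$, and the claim follows.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conclusion}

FedTier solves non-smooth convex FL problems with the optimal numbers of rounds and client contacts, and with no assumption on the similarity of the clients. Its total computation exceeds that of SGD by a factor $\cO(\log^2n)$, where earlier round-optimal methods lose a factor $n$. For $n\le(GD/\epsilon)^2$ and exact subgradients, the best possible factor lies between $\Omega(\log\log n)$ and $\cO(\log^2n)$. We have not closed this gap.

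The lower bounds require a large dimension, and better trade-offs may exist when $d$ is small. It also remains open whether the same guarantees can be obtained without knowing $G$, $\sigma$ and $D$. Our results are theoretical, and we have not tested the method numerically.

\end{document}
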